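\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of the optimal smoothing factors of three\\
Braess-Sarazin-type smoothers for planar linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we simplify the proof of a theorem of He and Li on multigrid relaxation for two-dimensional linear elasticity, discretized by the marker and cell scheme on a uniform mesh. For standard coarsening, exact Schur complement solves and arbitrary positive Lam\'e constants, the theorem gives the optimal local Fourier smoothing factors $3/5$, $1/3$ and $7/25$ of the Jacobi, mass and Vanka versions of Braess-Sarazin relaxation, together with the unique optimal damping parameters. We write the scalar symbols in three variables with constant sum, so that each bound on them becomes a one-line inequality. A standard energy identity carries these bounds over to the elasticity system. The proof is self-contained, and it uses no characteristic polynomial, no differentiation and no subdivision of the frequency domain.
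\end{abstract}

\section{Introduction}

Our subject is multigrid smoothing for the planar linear elasticity equations
\begin{equation}\label{eq:elasticity}
 -\epsilon\Delta\boldsymbol{u}-(\lambda+\epsilon)\nabla(\nabla\cdot\boldsymbol{u})=\boldsymbol{f},
\end{equation}
with displacement $\boldsymbol{u}$ and load $\boldsymbol{f}$. Throughout, the Lam\'e constants satisfy
\begin{equation}\label{eq:lame}
 \epsilon>0,\qquad \lambda+\epsilon>0,\qquad \lambda\neq0,
\end{equation}
which covers the usual case $\epsilon,\lambda>0$. In terms of $p=\lambda\nabla\cdot\boldsymbol{u}$ and $\tau=(\lambda+\epsilon)/\lambda$, equation \eqref{eq:elasticity} becomes the symmetric system
\begin{equation}\label{eq:mixed}
 -\epsilon\Delta\boldsymbol{u}-\tau\nabla p=\boldsymbol{f},\qquad
 \tau\nabla\cdot\boldsymbol{u}-\frac{\tau}{\lambda}p=0.
\end{equation}

Rui and Sun \cite{RuiSun} analyzed the marker and cell (MAC) discretization of this mixed form. For that discretization, He and Li \cite{HeLi} introduced Jacobi, mass and Vanka versions of Braess-Sarazin relaxation (BSR) \cite{BraessSarazin}. Their main result \cite[Theorem 3.2]{HeLi} concerns the local Fourier analysis (LFA) of the exact schemes on a uniform mesh with standard coarsening. It says that the optimal smoothing factors are $3/5$, $1/3$ and $7/25$, attained only at the damping parameters $4/5$, $3/4$ and $24/25$, respectively. The first two factors had been found earlier for the Stokes equations \cite{HeMacLachlan,HeMass}.

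The existing proof has two parts. The first, which \cite{HeLi} quotes from other papers, finds the high-frequency ranges of three scalar symbols. The Jacobi range is classical \cite{Trottenberg}, and the other two are due to Greif and He \cite{GreifHe}, who treat the Vanka symbol by solving for its critical points and then examining boundary segments. The same method is applied to the mass symbol with coarsening by three in \cite{HeThree}, and to a shifted Vanka symbol in \cite{HeBrinkman}. He, Liu and Wang \cite[Appendix A]{HeLiuWang} handle general symmetric nine-point stencils by splitting the domain in two and optimizing polynomials of one variable on each piece. The second part of the proof factors a $3\times3$ characteristic polynomial, and then locates its parameter-dependent root by a monotonicity argument \cite[Theorem 3.1]{HeLi}.

We give a shorter proof of the whole theorem, including the scalar ranges. Our contribution is to observe that the three scalar symbols are constant multiples of
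\[
 c,\qquad abc,\qquad (ab+3)c,\qquad\text{where } a+b+c=6,
\]
and that the restriction to high frequencies is needed only through $c\geq1$. All six sharp bounds then follow directly, with no search for extrema. The two elementary estimates of $ab$ that we use for the Vanka symbol appear in other variables in \cite[Appendix A]{HeLiuWang}. For the second part, we replace the determinant and the analysis of its root by one energy identity. That device is not new: it is the Rayleigh quotient argument from the theory of constraint preconditioners \cite{KellerGouldWathen,AxelssonNeytcheva,Dollar}, a class to which BSR belongs, as noted in \cite{HeBrinkman}. No result of the cited papers is assumed in our proof.

Section \ref{sec:discretization} fixes the discretization and the three schemes. Section \ref{sec:LFA} contains the proof, and Section \ref{sec:conclusion} comments on its scope.

\section{Discretization and relaxation}\label{sec:discretization}

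We work in the setting of \cite{HeLi}. On a uniform mesh of size $h$, the MAC scheme stores $p$ at cell centers, and the two components of $\boldsymbol{u}$ at the midpoints of vertical and horizontal edges, respectively. With the stencils
\[
 A=\frac1{h^2}\begin{bmatrix}0&-1&0\\-1&4&-1\\0&-1&0\end{bmatrix},\qquad
 (\partial_x)_{h/2}=\frac1h\begin{bmatrix}-1&1\end{bmatrix},\qquad
 (\partial_y)_{h/2}=\frac1h\begin{bmatrix}1\\-1\end{bmatrix},
\]
the discrete operator for \eqref{eq:mixed} is
\begin{equation}\label{eq:L}
 \mathcal{L}=\begin{pmatrix}
 \epsilon A&0&-\tau(\partial_x)_{h/2}\\
 0&\epsilon A&-\tau(\partial_y)_{h/2}\\
 \tau(\partial_x)_{h/2}&\tau(\partial_y)_{h/2}&-\tau/\lambda
 \end{pmatrix}
 =:\begin{pmatrix}\mathcal{A}&B^T\\B&-C\end{pmatrix}.
\end{equation}
As usual in LFA, the operators act on the infinite grid, so boundary conditions play no role.

\subsection{Braess-Sarazin relaxation}

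BSR modifies only the block $\mathcal{A}$. Given an approximate inverse $K$ of $A$ and a damping parameter $\omega$, the smoother and its error operator are
\begin{equation}\label{eq:M}
 \mathcal{M}=\begin{pmatrix}\epsilon D&B^T\\B&-C\end{pmatrix}
 \quad\text{with}\quad D^{-1}=\begin{pmatrix}K&0\\0&K\end{pmatrix},
 \qquad \mathcal{S}=I-\omega\mathcal{M}^{-1}\mathcal{L}.
\end{equation}
This is \emph{exact} BSR, in that systems with $\mathcal{M}$ are solved exactly. The three schemes differ in the choice of $K$.

\medskip
\noindent{\bf Jacobi-BSR (J-BSR):} $K=\operatorname{diag}(A)^{-1}=\frac{h^2}{4}I$.

\medskip
\noindent{\bf Mass-BSR (Q-BSR):} $K$ is the bilinear mass stencil
\[
 Q=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
\]

\noindent{\bf Vanka-BSR (V-BSR):} $K$ is the additive element-wise Vanka stencil
\[
 M_e=\frac{h^2}{96}\begin{bmatrix}1&4&1\\4&28&4\\1&4&1\end{bmatrix}=\frac38Q+\frac{h^2}{8}I.
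\]

\section{Smoothing analysis}\label{sec:LFA}

We recall the standard notions of LFA \cite{Trottenberg}. When the mesh size is doubled in both directions (standard coarsening), the high frequencies $\boldsymbol{\theta}=(\theta_1,\theta_2)$ form the set
\[
 T^{\rm H}=\left(-\frac\pi2,\frac{3\pi}2\right]^2\setminus\left(-\frac\pi2,\frac\pi2\right]^2.
\]

\begin{definition}
A stencil operator $L$ with weights $s_{\boldsymbol{\kappa}}$ at offsets $\boldsymbol{\kappa}h$ has the \emph{symbol}
$\widetilde{L}(\boldsymbol{\theta})=\sum_{\boldsymbol{\kappa}}s_{\boldsymbol{\kappa}}e^{i\boldsymbol{\theta}\cdot\boldsymbol{\kappa}}$. Symbols of block operators are formed block by block.
\end{definition}

\begin{definition}
With $\rho$ denoting the spectral radius, the \emph{smoothing factor} and the \emph{optimal smoothing factor} of $\mathcal{S}$ are
\[
 \mu_{\rm loc}(\omega)=\max_{\boldsymbol{\theta}\in T^{\rm H}}
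 \rho\bigl(I-\omega\widetilde{\mathcal{M}}^{-1}\widetilde{\mathcal{L}}\bigr),
 \qquad \mu_{\rm opt}=\min_{\omega>0}\mu_{\rm loc}(\omega).
\]
\end{definition}

We begin with the scalar symbol $r=\widetilde{K}\widetilde{A}$. Put
\[
 a=2+\cos\theta_1,\qquad b=2+\cos\theta_2,\qquad c=2-\cos\theta_1-\cos\theta_2 .
\]
The stencils give $\widetilde{A}=2c/h^2$, $\widetilde{Q}=h^2ab/9$ and $\widetilde{M}_e=h^2(ab+3)/24$. Hence, for J-BSR, Q-BSR and V-BSR, the symbol $r$ equals, respectively,
\begin{equation}\label{eq:r}
 \frac{c}{2},\qquad \frac{2abc}{9},\qquad \frac{(ab+3)c}{12}.
\end{equation}

\begin{lemma}\label{lem:scalar}
On $T^{\rm H}$, the symbol $r$ attains a minimum $\alpha$ and a maximum $\beta$. For J-BSR, Q-BSR and V-BSR, respectively,
\[
 [\alpha,\beta]=\left[\frac12,2\right],\qquad\left[\frac89,\frac{16}9\right],\qquad\left[\frac34,\frac43\right].
\]
\end{lemma}

\begin{proof}
At a high frequency at least one of the two cosines is nonpositive, so
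\[
 a+b+c=6,\qquad a,b\in[1,3],\qquad 1\leq c\leq4 .
\]
By \eqref{eq:r}, the last pair of inequalities gives the Jacobi bounds. For the mass bounds, apply twice the inequality $xy\geq x+y-1$, valid for $x,y\geq1$, and use the inequality of arithmetic and geometric means:
\[
 4=a+b+c-2\leq abc\leq\Bigl(\frac{a+b+c}{3}\Bigr)^3=8 .
\]
The Vanka bounds follow from $c\geq1$ and from $ab\leq\frac14(a+b)^2=\frac14(6-c)^2$:
\begin{align*}
 (ab+3)c&\geq ab+3c=9+(3-a)(3-b)\geq9,\\
 (ab+3)c&\leq\tfrac14(6-c)^2c+3c=16-\tfrac14(4-c)^3\leq16 .
\end{align*}
Finally, the high frequencies $(\frac{3\pi}2,0)$, $(\pi,\pi)$ and $(\frac{3\pi}2,\frac{3\pi}2)$ give $(a,b,c)=(2,3,1)$, $(1,1,4)$ and $(2,2,2)$. The first two triples attain the Jacobi and Vanka bounds, and the last two attain the mass bounds.
\end{proof}

We turn to the system. Let $d=\epsilon/\widetilde{K}$, which is positive for all three schemes. By \eqref{eq:L} and \eqref{eq:M},
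\[
 \widetilde{\mathcal{L}}=\begin{pmatrix}rd\,I_2&\widetilde{B}^*\\ \widetilde{B}&-\widetilde{C}\end{pmatrix},\qquad
 \widetilde{\mathcal{M}}=\begin{pmatrix}d\,I_2&\widetilde{B}^*\\ \widetilde{B}&-\widetilde{C}\end{pmatrix}.
\]
Here $\widetilde{B}=\frac{2i\tau}{h}\bigl(\sin\frac{\theta_1}2,\ \sin\frac{\theta_2}2\bigr)$ is a row vector, $*$ is the conjugate transpose, and $\widetilde{C}=(\lambda+\epsilon)/\lambda^2$ is positive by \eqref{eq:lame}. The matrix $\widetilde{\mathcal{M}}$ is invertible, because its Schur complement $-\widetilde{C}-\widetilde{B}\widetilde{B}^*/d$ is negative.

\begin{lemma}\label{lem:system}
Assume \eqref{eq:lame}. At each frequency, $r$ is an eigenvalue of $\widetilde{\mathcal{M}}^{-1}\widetilde{\mathcal{L}}$, and every eigenvalue is a convex combination of $r$ and $1$.
\end{lemma}

\begin{proof}
Choose $\boldsymbol{w}\in\mathbb{C}^2\setminus\{0\}$ with $\widetilde{B}\boldsymbol{w}=0$. Then $z=(\boldsymbol{w},0)$ satisfies $\widetilde{\mathcal{L}}z=r\widetilde{\mathcal{M}}z$, which proves the first claim.

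Now let $\widetilde{\mathcal{L}}z=\sigma\widetilde{\mathcal{M}}z$ with $z=(\boldsymbol{u},p)\neq0$ and $\sigma\neq1$. The last row reads $(1-\sigma)(\widetilde{B}\boldsymbol{u}-\widetilde{C}p)=0$, so $\boldsymbol{u}^*\widetilde{B}^*p=\widetilde{C}|p|^2$. Multiplying the first block row by $\boldsymbol{u}^*$ therefore gives
\[
 \sigma=\frac{r\,d\|\boldsymbol{u}\|^2+\widetilde{C}|p|^2}{d\|\boldsymbol{u}\|^2+\widetilde{C}|p|^2},
\]
which is a convex combination of $r$ and $1$.
\end{proof}

The theorem of He and Li now follows.

\begin{theorem}\label{thm:main}
Let $h>0$, and let $\epsilon$ and $\lambda$ satisfy \eqref{eq:lame}. For the exact schemes \eqref{eq:M} with standard coarsening,
\begin{itemize}
\item J-BSR has $\mu_{\rm opt}=\frac35$, attained only at $\omega=\frac45$;
\item Q-BSR has $\mu_{\rm opt}=\frac13$, attained only at $\omega=\frac34$;
\item V-BSR has $\mu_{\rm opt}=\frac7{25}$, attained only at $\omega=\frac{24}{25}$.
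\end{itemize}
\end{theorem}

\begin{proof}
Each interval $[\alpha,\beta]$ in Lemma \ref{lem:scalar} contains $1$. By Lemma \ref{lem:system}, as $\boldsymbol{\theta}$ runs over $T^{\rm H}$, the eigenvalues of $\widetilde{\mathcal{M}}^{-1}\widetilde{\mathcal{L}}$ stay in $[\alpha,\beta]$ and include both endpoints. Thus, for every $\omega>0$,
\[
 \mu_{\rm loc}(\omega)=\max\{1-\omega\alpha,\ \omega\beta-1\}.
\]
The first entry strictly decreases with $\omega$ and the second strictly increases. The unique minimizer is therefore the point where they agree:
\[
 \omega=\frac{2}{\alpha+\beta},\qquad \mu_{\rm opt}=\frac{\beta-\alpha}{\beta+\alpha}.
\]
Inserting the three intervals gives the stated values.
\end{proof}

\begin{remark}
The proof does not need the parameter-dependent eigenvalue $\sigma^*$ studied in \cite[Theorem 3.1]{HeLi}, but the strict bounds given there are easily recovered. On $T^{\rm H}$ we have $s:=\widetilde{B}\widetilde{B}^*=\tau^2\widetilde{A}>0$, and $(\widetilde{C}\widetilde{B}^*,s)$ is an eigenvector with eigenvalue $\sigma^*=(rd\widetilde{C}+s)/(d\widetilde{C}+s)$. This average of $r$ and $1$ puts positive weight on $1$. Since $\alpha<1<\beta$, it follows that $\alpha<\sigma^*<\beta$.
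\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have derived the optimal smoothing factors and damping parameters of exact J-BSR, Q-BSR and V-BSR from two elementary facts. The scalar symbols are controlled by the relation $a+b+c=6$, and the eigenvalues of the system are averages of the scalar symbol and $1$. The second fact also explains the robustness of the schemes. The Lam\'e constants affect only the weights in the average, while the extreme eigenvalues belong to divergence-free modes, on which these constants cancel. Like the original theorem, our result concerns LFA smoothing factors with exact Schur complement solves. For numerical results on the inexact versions and on multigrid cycles, we refer to \cite{HeLi}.

\end{document}
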